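\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exactly optimal quantum locally differentially private mechanisms at fixed privacy levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yoshida determined, to leading order as $\epsilon\to+0$, the best utility attainable on $n$ private values under $\epsilon$-quantum local differential privacy (QLDP). We obtain exact optima at fixed $\epsilon$. Below a threshold independent of $n$, Yoshida's isoclinic mechanism exactly maximizes the error exponents in symmetric and asymmetric hypothesis testing, as well as averages of Petz $F$-divergences outside a degenerate family. The maximizers are rigid, and even leading-order optimality requires dimension $2^{\lceil n/2\rceil-1}$. For the Holevo information we prove an upper bound for all $n$ and $\epsilon$ and characterize equality. The bound is the exact optimum for all $\epsilon\le0.9$ and for all large $\epsilon$, and every equi-isoclinic tight fusion frame attains it at some $\epsilon$. Without any conjecture on such frames, we deduce that the quantum advantage for the Holevo information ends at $\epsilon=\ln n+\ln\ln n+o(1)$.
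\end{abstract}

\section{Introduction}
Under local differential privacy (LDP) \cite{DJW}, each person randomizes a private value before reporting it, and a parameter $\epsilon$ limits the dependence of the report on that value. Kairouz, Oh, and Viswanath \cite{KOV} reduced the search for the most useful classical mechanism to a linear program. For the mutual information, they showed that a binary mechanism is exactly optimal for all small $\epsilon$, and that randomized response is exactly optimal for all large $\epsilon$.

When the report is a quantum state, the constraint is called quantum local differential privacy (QLDP). Let $n$ be the number of private values. Quantum reports do not help when $n=2$ \cite{YH}. For $n\ge3$, Yoshida \cite{Y20} found an advantage for a utility built from the right logarithmic derivative (RLD) Fisher information, and Nam et al.\ \cite{Nam} found one in hypothesis testing for $3\le n\le9$.

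The work closest to ours is Yoshida's recent paper \cite{Y26}. Its main theorem \cite[Theorem~3.1]{Y26} gives the quantum optimum of a class of symmetric utilities up to $o(\epsilon^2)$, and \cite[Theorem~3.3]{Y26} does the same for the error exponents of \cite{Nam}. That paper constructs \emph{isoclinic mechanisms} from equi-isoclinic tight fusion frames (EITFFs), and shows that one of them, $\vec\sigma^*$, attains the leading term. Exact optimality is proved there only for the utility of \cite{Y20}, whose optimum does not depend on $n$. For the Holevo information at fixed $\epsilon$, Nuradha and Wilde \cite{NW} proved the bound $\epsilon\tanh(\epsilon/2)$, which is loose by more than a factor of two as $\epsilon\to+0$. Three questions are left open in \cite[Sections~5 and 6]{Y26}:
\begin{itemize}
\item Are isoclinic mechanisms exactly optimal at positive $\epsilon$?
\item Is the exponentially large dimension of $\vec\sigma^*$ necessary?
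\item Does the quantum advantage disappear for large $\epsilon$?
\end{itemize}

\subsection{Main contributions}
First, we replace the asymptotic formulas of \cite{Y26} by exact ones. Below a threshold independent of $n$, the mechanism $\vec\sigma^*$ maximizes both error exponents, the Holevo information, and the sum of pairwise Petz $F$-divergences (Theorem~\ref{main1}). We impose one nondegeneracy condition on $F$, and show by an example that exact optimality is false under the hypotheses of \cite[Theorem~3.1]{Y26} alone. The same proof answers the second question affirmatively (Corollary~\ref{dim}).

Second, we bound the Holevo information of every mechanism, for every $n$ and $\epsilon$, by the isoclinic formula maximized over a real rank-to-dimension ratio (Theorem~\ref{main2}). This proves the optimality of $\vec\sigma^*$ for $\epsilon\le0.9$, of randomized response above an explicit threshold, and of every other isoclinic mechanism at an explicit $\epsilon$ in between.

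Third, we locate the end of the quantum advantage for the Holevo information to within $o(1)$ as $n\to\infty$ (Theorem~\ref{main3}). In \cite[Theorem~5.3]{Y26}, an advantage is shown for $\epsilon\le\frac12\ln((n-1)(n-2))$ under a conjecture on EITFFs. Our result is unconditional and reaches $\ln n+\ln\ln n+o(1)$.

\subsection{Structure of this paper}
Section~\ref{pre} fixes the setting. Section~\ref{res} states the optimality theorems, and Section~\ref{range} compares the quantum and classical optima. Section~\ref{conc} lists what remains open. The Appendices contain the proofs.

\section{Preliminaries}\label{pre}
Let $n\ge2$, $\epsilon>0$, $[n]=\{1,\dots,n\}$, and $L(t)=t\ln t$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Three constants appear throughout:
\[
\kappa=\frac{4(n-1)}{n}\sinh^2\frac\epsilon2,\qquad
\nu=\sqrt{\frac{\kappa}{2+\kappa}},\qquad
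K=1+\frac\kappa2=\frac1{1-\nu^2}.
\]

\medskip
\textbf{Quantum local differential privacy.}---%
A tuple $\vec\rho=(\rho_1,\dots,\rho_n)$ of density matrices is an \emph{$\epsilon$-QLDP mechanism} if
\begin{equation}\label{qldp}
\rho_i\le e^\epsilon\rho_j\qquad(i,j\in[n]).
\end{equation}
Diagonal mechanisms are the $\epsilon$-LDP mechanisms. The $\rho_i$ share a support, and we always restrict them to it. Put $M=\frac1n\sum_i\rho_i$. Our upper bounds use the next lemma, whose proof is the usual first step toward the Kantorovich inequality.

\begin{lemma}\label{basic}
Positive definite matrices satisfying \eqref{qldp} obey
\begin{equation}\label{pair}
\rho_j+\rho_i\rho_j^{-1}\rho_i\le2(\cosh\epsilon)\rho_i .
\end{equation}
Consequently, with $H=\frac1n\sum_j\rho_j^{-1}$,
\begin{equation}\label{avg}
M+\rho_iH\rho_i\le(2+\kappa)\rho_i .
\end{equation}
\end{lemma}
\begin{proof}
The spectrum of $T=\rho_i^{-1/2}\rho_j\rho_i^{-1/2}$ lies in $[e^{-\epsilon},e^\epsilon]$, so $T+T^{-1}\le2(\cosh\epsilon)I$. This is \eqref{pair}. Now average over $j$, using that the left-hand side is $2\rho_i$ for $j=i$.
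\end{proof}

\textbf{Petz divergences.}---%
Let $F$ be a non-affine operator convex function on $(0,\infty)$ with $F(1)=0$. For spectral decompositions $\rho=\sum_aaE_a$ and $\sigma=\sum_bbE'_b$, put $D_F(\rho\|\sigma)=\sum_{a,b}bF(a/b)\Tr E_aE'_b$. The relative entropy is $D=D_L$. The standard integral representation \cite{LR}, after a change of variable, gives a finite positive measure $m_F$ on $[0,1]$ with
\begin{equation}\label{rep}
F(t)=F'(1)(t-1)+\int F_w(t)\,dm_F(w),\qquad F_w(t)=\frac{(t-1)^2}{1+w(t-1)} .
\end{equation}
Its total mass is $F''(1)/2$. Define
\[
\gamma_F=\frac{\int w(1-w)\,dm_F}{\int dm_F}=-\frac{4F'''(1)+F''''(1)}{12F''(1)} .
\]
Thus $\gamma_F>0$ unless $F$ is a linear combination of $t-1$, $(t-1)^2$, and $(t-1)^2/t$. We have $\gamma_L=1/6$. For $F(t)=1-t^s$ with $0<s<1$, we have $\gamma_F=(2-s)(1+s)/12\ge1/6$.

\medskip
\textbf{Optimization problems.}---%
For $\eta\in(0,1]$, let $\tilde\rho_i=\eta\rho_i+(1-\eta)M$. We study the utilities
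\begin{align*}
\Phi_F^\eta(\vec\rho)&=\frac1n\sum_iD_F(\tilde\rho_i\|M),&
\Psi_F^\eta(\vec\rho)&=\frac1{n(n-1)}\sum_{i\ne j}D_F(\tilde\rho_i\|\tilde\rho_j),\\
A^\eta(\vec\rho)&=\min_iD(\tilde\rho_i\|M),&
S^\eta(\vec\rho)&=\min_{i\ne j}\max_{s\in[0,1]}\bigl(-\ln\Tr\tilde\rho_i^{\,s}\tilde\rho_j^{\,1-s}\bigr).
\end{align*}
The last two are the asymmetric and symmetric error exponents of \cite{Nam}, and $\chi=\Phi_L^1$ is the Holevo information for the uniform prior. Let $\OPT_n(\epsilon;\Phi)$ be the supremum of a utility $\Phi$ over $\epsilon$-QLDP mechanisms of all finite dimensions. Write $\chi_\Q(n,\epsilon)=\OPT_n(\epsilon;\chi)$, and let $\chi_\C(n,\epsilon)$ be the supremum over $\epsilon$-LDP mechanisms. These are also the optima of $A^1$. Indeed, $A^1\le\chi$, and the value of $A^1$ at $(\bigoplus_k\rho_{i+k}/n)_i$, with indices modulo $n$, is $\chi(\vec\rho)$.

\medskip
\textbf{Isoclinic mechanisms.}---%
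We recall the mechanisms of \cite{Y26} in different coordinates. For $u\in(0,1)$, define $y(u)>0$ and $G(u)$ by
\[
4(1-u)\sinh^2\frac{y(u)}2=\kappa,\qquad G(u)=h(u,y(u)),
\]
where
\[
h(u,y)=\frac{uye^y}{1-u+ue^y}-\ln(1-u+ue^y),\qquad
\partial_yh=\frac{u(1-u)ye^y}{(1-u+ue^y)^2}>0\quad(y>0).
\]
An \emph{EITFF of ratio} $u=r/d<1$ consists of rank-$r$ orthogonal projections $P_1,\dots,P_n$ on $\mathbb C^d$ with
\begin{equation}\label{eitff}
\sum_iP_i=nuI,\qquad P_iP_jP_i=\frac{nu-1}{n-1}P_i\quad(i\ne j).
\end{equation}
The ratio lies in $[1/n,1/2]$. The isoclinic mechanism of the frame is $\sigma_i\propto I+(e^{y(u)}-1)P_i$. It is $\epsilon$-QLDP \cite[Appendix~A]{Y26}, and its Holevo information is $G(u)$. An orthonormal basis of $\mathbb C^n$ gives $u=1/n$ and $y(u)=\epsilon$, which is randomized response. For $n\ge3$, the unit vertices $v_1,\dots,v_n$ of a centered regular simplex in $\mathbb R^{n-1}$ give $u=1/(n-1)$.

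The ratio $1/2$ is realized as follows (cf.\ \cite{FGI}). Take $n-1$ anticommuting traceless Hermitian unitaries in dimension $d=\max\{2,2^{\lceil n/2\rceil-1}\}$, and let $\Gamma_i$ be their linear combination with coefficient vector $v_i$. Then
\begin{equation}\label{cliff}
\sum_i\Gamma_i=0,\qquad\Gamma_i^2=I,\qquad\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=-\frac2{n-1}I\quad(i\ne j).
\end{equation}
The projections $(I+\Gamma_i)/2$ form an EITFF, whose mechanism $\vec\sigma^*$ is $\sigma_i^*=(I+\nu\Gamma_i)/d$.

\section{Main results}\label{res}
\subsection{Exact optimal values in the high-privacy regime}

\textbf{Main results (1).}---%
Our first theorem gives the optimal values with no remainder term and describes the maximizers.

\begin{theorem}\label{main1}
There is an absolute constant $c_0>0$ such that the following statements hold for all $n\ge2$ and $\eta\in(0,1]$, with $\theta=\eta\nu$.
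\begin{enumerate}
\item If $\epsilon\le c_0\gamma_F$, then $\vec\sigma^*$ maximizes $\Phi_F^\eta$ and $\Psi_F^\eta$, and
\begin{align*}
\OPT_n(\epsilon;\Phi_F^\eta)&=\frac{F(1+\theta)+F(1-\theta)}2,\\
\OPT_n(\epsilon;\Psi_F^\eta)&=\frac n{4(n-1)}\Bigl[(1+\theta)F\Bigl(\frac{1-\theta}{1+\theta}\Bigr)+(1-\theta)F\Bigl(\frac{1+\theta}{1-\theta}\Bigr)\Bigr].
\end{align*}
\item If $\epsilon\le c_0/6$, then $\vec\sigma^*$ maximizes $A^\eta$ and $S^\eta$, and
\begin{align*}
\OPT_n(\epsilon;A^\eta)&=\frac{L(1+\theta)+L(1-\theta)}2,\\
\OPT_n(\epsilon;S^\eta)&=-\ln\Bigl(1-\frac n{2(n-1)}\bigl(1-\sqrt{1-\theta^2}\bigr)\Bigr).
\end{align*}
\item In each of these four problems, every maximizer has the form $\rho_i=M(I+\nu B_i)$, where the $B_i$ are Hermitian, commute with $M$, and satisfy the relations \eqref{cliff}.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{appA}, also controls near-maximizers. It therefore answers the dimension question of \cite[Section~6]{Y26} in the asymptotic form in which it was asked.

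\begin{corollary}\label{dim}
Fix $n\ge3$, $\eta\in(0,1]$, and a utility $\Phi\in\{A^\eta,S^\eta,\Phi_F^\eta,\Psi_F^\eta\}$, where $\gamma_F>0$. The least $d$ for which $\epsilon$-QLDP mechanisms on $\mathbb C^d$ attain $\OPT_n(\epsilon;\Phi)-o(\epsilon^2)$ as $\epsilon\to+0$ is $2^{\lceil n/2\rceil-1}$.
\end{corollary}

\textbf{Necessity of nondegeneracy.}---%
For $F(t)=(t-1)^2$, the utility $\Phi_F^1(\vec\rho)=\frac1n\sum_i\Tr(\rho_i-M)^2M^{-1}$ satisfies the hypotheses of \cite[Theorem~3.1]{Y26} with the RLD metric. Here $\gamma_F=0$, and exact optimality fails.

\begin{proposition}\label{rld}
Let $n\ge3$ and $F(t)=(t-1)^2$. Then $\OPT_n(\epsilon;\Phi_F^1)>\Phi_F^1(\vec\sigma^*)$ for every $\epsilon>0$.
\end{proposition}

\subsection{Holevo information at every privacy level}

\textbf{The optimal ratio.}---%
We first locate the maximum of $G$. For $y>0$, set
\[
U(y)=1-\frac{2(\sinh y-y)}{(2\sinh y-y)(1-e^{-y})} .
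\]

\begin{lemma}\label{shape}
The function $U$ is a decreasing bijection from $(0,\infty)$ to $(0,1)$, and $U(y)\sim ye^{-y}$ as $y\to\infty$. Define the strictly decreasing positive function $\epsilon_n$ on $(0,1)$ by
\[
\frac{n-1}n\sinh^2\frac{\epsilon_n(u)}2=(1-u)\sinh^2\frac{U^{-1}(u)}2 .
\]
Then $G'(u)$ has the sign of $\epsilon_n(u)-\epsilon$.
\end{lemma}

Hence $G$ has a unique maximizer $u_\star$ on $[1/n,1/2]$. It is $1/2$ if $\epsilon\le\epsilon_n(1/2)$, it is $1/n$ if $\epsilon\ge\epsilon_n(1/n)$, and otherwise it solves $\epsilon_n(u_\star)=\epsilon$.

\medskip
\textbf{Main results (2).}---%
The following bound holds with no restriction on $\epsilon$ or on the dimension.

\begin{theorem}\label{main2}
For all $n\ge2$ and $\epsilon>0$,
\[
\chi_\Q(n,\epsilon)\le G(u_\star)=\max_{1/n\le u\le1/2}G(u).
\]
An $\epsilon$-QLDP mechanism attains $G(u_\star)$ if and only if
\begin{equation}\label{form}
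\rho_i=M\,\frac{I+(e^{y(u_\star)}-1)P_i}{1-u_\star+u_\star e^{y(u_\star)}}
\end{equation}
for orthogonal projections $P_i$ that commute with $M$ and satisfy \eqref{eitff} with $u=u_\star$. In particular, some mechanism attains the bound if and only if an EITFF of $n$ subspaces and ratio $u_\star$ exists.
\end{theorem}

\begin{corollary}\label{cases}
\begin{enumerate}
\item If $\epsilon\le\epsilon_n(1/2)$, and in particular if $\epsilon\le0.9$, then $\vec\sigma^*$ maximizes $\chi$, and
\[
\chi_\Q(n,\epsilon)=\frac{L(1+\nu)+L(1-\nu)}2 .
\]
\item If $\epsilon\ge\epsilon_n(1/n)=U^{-1}(1/n)$, then randomized response maximizes $\chi$, and
\[
\chi_\Q(n,\epsilon)=\frac{\epsilon e^\epsilon}{e^\epsilon+n-1}-\ln\frac{e^\epsilon+n-1}n .
\]
\item The isoclinic mechanism of any EITFF of ratio $u$ maximizes $\chi$ at $\epsilon=\epsilon_n(u)$.
\end{enumerate}
\end{corollary}

For the constant $0.9$, note that $U(1.236)=0.50009\ldots>1/2$. This gives
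\[
\cosh\epsilon_n(1/2)>\tfrac12(1+\cosh1.236)=1.433090\ldots>1.433086\ldots=\cosh0.9 .
\]

Theorem~\ref{main2} is proved in Appendix~\ref{appB}. Congruences preserve \eqref{qldp}, so a maximizer satisfies a matrix identity. Evaluating this identity and \eqref{avg} at an extreme eigenvector leaves a moment problem for one scalar random variable.

\section{Range of quantum advantage}\label{range}
The classical optimum is known:
\begin{equation}\label{classical}
\chi_\C(n,\epsilon)=\max_{k\in\mathbb Z,\ 1\le k\le n/2}h(k/n,\epsilon).
\end{equation}
This is the formula of Nam et al.\ \cite{Nam} for $A^1$, with the restriction $k\le n/2$ from \cite[Lemma~4.2 and Appendix~E]{Y26}. The $k$th term is attained by the subset mechanism \cite{Wang,YB}, which reports a random $k$-element subset of $[n]$.

In \cite{Y26}, the subset mechanism is improved by using a conjectured EITFF of ratio $k/n$. We show in Appendix~\ref{appC} that for $k\ge2$ a small rotation of its own projections already improves it. Together with Corollary~\ref{cases}, this yields the next theorem.

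\begin{theorem}\label{main3}
Let $n\ge3$. Then $\chi_\Q(n,\epsilon)>\chi_\C(n,\epsilon)$ for $\epsilon\le\epsilon_n(1/(n-1))$, and $\chi_\Q(n,\epsilon)=\chi_\C(n,\epsilon)$ for $\epsilon\ge\epsilon_n(1/n)$. Both thresholds equal $\ln n+\ln\ln n+o(1)$ as $n\to\infty$.
\end{theorem}

\textbf{Numerical example.}---%
For $n=3$, we have $\epsilon_3(1/2)\approx1.086$ and $\epsilon_3(1/3)\approx1.786$, and $\chi_\Q$ is determined outside the interval between them. At the interior point $\epsilon=\ln4$, the classical optimum is about $0.231$, the value of $\vec\sigma^*$ is about $0.233$, and the bound of Theorem~\ref{main2} is about $0.238$.

\section{Conclusion and future work}\label{conc}
For the Holevo information under the uniform prior, the two exact optimality statements of \cite{KOV} now have quantum versions. The mechanism $\vec\sigma^*$ replaces the binary mechanism, and randomized response remains optimal at low privacy. Every other EITFF is optimal at one privacy level between these regimes.

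Several problems remain. If no EITFF has ratio $u_\star$, then no mechanism attains the bound of Theorem~\ref{main2}, and we have not determined $\chi_\Q$. We have not computed the constant $c_0$, and our proof would give a small one. Finally, the identity behind Theorem~\ref{main2} is special to the entropy, so the low-privacy regime is still open for $S^\eta$, and for $A^\eta$ with $\eta<1$.

\appendix
\section*{Appendices}
\section{Proofs of Theorem~\ref{main1}, Corollary~\ref{dim}, and Proposition~\ref{rld}}\label{appA}
We measure the distance of a mechanism from the structure in Theorem~\ref{main1}(3) by a defect $\Delta$. Relative to $\vec\sigma^*$, the quadratic part of the utility loses a multiple of $\theta^2\Delta$, while all higher-order parts gain only $O(\epsilon\theta^2\Delta)$. Extracting anticommutation relations and dimension bounds from near-optimality is an idea familiar from XOR games \cite{Tsirelson,Slofstra}.

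Until the proof of Proposition~\ref{rld}, we assume that $\epsilon$ is below a small absolute constant, which is at most $1/10$. The constants $C,C_1,C_2$ and those in $O(\cdot)$ are absolute.

Fix a mechanism $\vec\rho$, and put
\[
\xi=M^{1/2},\qquad\langle T\rangle=\Tr MT,\qquad X_i=\xi^{-1}\rho_i\xi^{-1}=I+\nu B_i .
\]
Then $\sum_iB_i=0$, $\langle B_i\rangle=0$, and $e^{-\epsilon}I\le X_i\le e^\epsilon I$. Since $0.49\epsilon\le\nu\le\epsilon$, we have $\|B_i\|\le3$. Set $N_{ii}=0$ and, for $i\ne j$,
\begin{equation}\label{slack}
N_{ij}=\frac{2(\cosh\epsilon)X_i-X_j-X_iX_j^{-1}X_i}{\nu^2}
=\frac{2Kn}{n-1}X_i-(B_i-B_j)X_j^{-1}(B_i-B_j).
\end{equation}
By Lemma~\ref{basic} and the second expression, $0\le N_{ij}\le5I$. Define
\begin{gather*}
\Delta_{ij}=\langle N_{ij}\rangle+\|[B_i-B_j,\xi]\|_2^2,\qquad
\Delta_i=\frac1n\sum_j\Delta_{ij},\qquad\Delta=\frac1n\sum_i\Delta_i,\\
\Delta_{ij}^+=\Delta_{ij}+\Delta_i+\Delta_j+\Delta .
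\end{gather*}
Over ordered pairs $i\ne j$, the mean of $\Delta_{ij}$ is at least $\Delta$, and the mean of $\Delta_{ij}^+$ is at most $5\Delta$. From $B_i=\frac1n\sum_j(B_i-B_j)$ and convexity, $\|[B_i,\xi]\|_2^2\le\Delta_i$.

For $i\ne j$ and a polynomial or convergent series $W$ in two noncommuting letters with real coefficients, let
\[
\err(W)=\Re\langle W(B_i,B_j)\rangle-\Re\tau\bigl(W(\Gamma_i,\Gamma_j)\bigr),
\]
where $\tau$ is the normalized trace. We also use $B_i,B_j$ as names for the letters.

\begin{lemma}\label{words}
Every word $W$ of length $\ell$ satisfies $|\err(W)|\le C_1^\ell\Delta_{ij}^+$.
\end{lemma}
\begin{proof}
\textbf{Step 1: expressing the relations by the $N_{kl}$.}
Put
\begin{gather*}
R_i=B_i^2-I,\qquad R_{ij}=B_iB_j+B_jB_i+\tfrac2{n-1}I,\\
N_i=\frac1n\sum_jN_{ij},\qquad V=\frac1n\sum_kR_kX_k^{-1}.
\end{gather*}
Multiplication by $X_j$ verifies
\begin{equation}\label{inv}
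X_j^{-1}=K(I-\nu B_j+\nu^2R_jX_j^{-1}).
\end{equation}
Thus the mean of the $X_j^{-1}$ is $K(I+\nu^2V)$, and
\[
N_i=\nu^{-2}\bigl(2KX_i-I-KX_i(I+\nu^2V)X_i\bigr)=-K(R_i+X_iVX_i).
\]
Multiplying on the right by $X_i^{-1}$ and averaging gives $\frac1n\sum_kN_kX_k^{-1}=-2KV$. Hence
\begin{equation}\label{Ri}
R_i=-\frac1KN_i+\frac1{2Kn}\sum_kX_iN_kX_k^{-1}X_i .
\end{equation}
Next, $\nu^2N_{ij}X_i^{-1}=2(\cosh\epsilon)I-X_jX_i^{-1}-X_iX_j^{-1}$. Insert \eqref{inv} on the right and use $\cosh\epsilon=K(1+\nu^2/(n-1))$. This gives
\begin{equation}\label{Rij}
R_{ij}=K^{-1}N_{ij}X_i^{-1}+X_iR_jX_j^{-1}+X_jR_iX_i^{-1}.
\end{equation}

\textbf{Step 2: estimating terms that contain a relation.}
Each of $B_k,X_k,X_k^{-1}$ has norm at most $3$, and its commutator with $\xi$ has Hilbert--Schmidt norm at most $\Delta_k^{1/2}$. For the inverse, use $[X^{-1},\xi]=-X^{-1}[X,\xi]X^{-1}$. Let $q$ be a product of $m$ such factors with indices in $\{i,j,k\}$. Writing $q\xi=\xi q+[q,\xi]$, we get
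\[
\|N_{kl}^{1/2}q\xi\|_2\le3^m\Delta_{kl}^{1/2}+\sqrt5\,m3^{m-1}(\Delta_i+\Delta_j+\Delta_k)^{1/2}.
\]
By the Cauchy--Schwarz inequality, two such products $p,q$ with $m$ factors in total satisfy
\[
|\langle pN_{kl}q\rangle|\le C^{m+1}(\Delta_{kl}+\Delta_i+\Delta_j+\Delta_k).
\]
Let $R\in\{R_i,R_j,R_{ij}\}$, and let $W',W''$ be words in $B_i,B_j$ of total length $\ell-2$. By \eqref{Ri} and \eqref{Rij}, $W'RW''$ is a combination of at most five terms, with coefficients of modulus at most one. Each term is a product $pN_{kl}q$ with $m\le\ell+3$, or an average of such products. Either $(k,l)=(i,j)$, or $k\in\{i,j\}$ and $l$ is averaged, or both indices are averaged. After enlarging $C$, we obtain
\begin{equation}\label{ideal}
|\langle W'RW''\rangle|\le C^\ell\Delta_{ij}^+ .
\end{equation}

\textbf{Step 3: shortening words.}
Let $a_\ell$ be the maximum of $|\err(W)|$ over words of length $\ell$. Then $a_0=a_1=0$. Also $a_2\le C^2\Delta_{ij}^+$ by \eqref{ideal}, because $\err(B_i^2)=\langle R_i\rangle$ and $\err(B_iB_j)=\langle R_{ij}\rangle/2$. If a longer word has two equal adjacent letters, substitute $B_k^2=I+R_k$. Otherwise it begins with $B_iB_jB_i$ or $B_jB_iB_j$, and we substitute
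\[
B_iB_jB_i=-B_j-\tfrac2{n-1}B_i-B_jR_i+R_{ij}B_i
\]
or the identity with the letters exchanged. The same identities hold for $\Gamma_i,\Gamma_j$ with all $R$'s equal to zero. Hence $a_\ell\le3a_{\ell-2}+2C^\ell\Delta_{ij}^+$. For $C\ge3$, induction gives $a_\ell\le3C^\ell\Delta_{ij}^+$.
\end{proof}

The next lemma shows that failure to commute with $M$ lowers the divergence.

\begin{lemma}\label{gap}
Let $\rho=\xi X\xi$ and $\sigma=\xi X'\xi$ with $X,X'\ge e^{-\epsilon}I$, and let $w\in[0,1]$. Suppose $wXZ+(1-w)ZX'=X-X'$, and put $\Omega=wZ^\dag XZ+(1-w)ZX'Z^\dag$. Then
\[
D_{F_w}(\rho\|\sigma)\le\langle\Omega\rangle-e^{-\epsilon}w(1-w)\|[Z,\xi]\|_2^2 ,
\]
with equality if $\xi$ is a scalar matrix.
\end{lemma}
\begin{proof}
Let $\mathsf L_\rho$ and $\mathsf R_\sigma$ be left multiplication by $\rho$ and right multiplication by $\sigma$. As in \cite{LR}, the spectral decompositions give
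\[
D_{F_w}(\rho\|\sigma)=\Tr(\rho-\sigma)\bigl(w\mathsf L_\rho+(1-w)\mathsf R_\sigma\bigr)^{-1}(\rho-\sigma).
\]
If $\xi$ is scalar, then $w\rho Z+(1-w)Z\sigma=\rho-\sigma$, so this equals $\langle\Omega\rangle$.

In general, the map $(T,v)\mapsto v^\dag T^{-1}v$ is jointly convex for $T>0$. Hence
\[
D_{F_w}(\rho\|\sigma)\le w\Tr\delta_1^\dag\rho^{-1}\delta_1+(1-w)\Tr\delta_2\sigma^{-1}\delta_2^\dag
\]
whenever $w\delta_1+(1-w)\delta_2=\rho-\sigma$. Take $\delta_1=\xi XZ\xi+(1-w)E$ and $\delta_2=\xi ZX'\xi-wE$, where $E$ is arbitrary. Since $\rho^{-1},\sigma^{-1}\le e^\epsilon M^{-1}$, the bound is at most
\[
\langle\Omega\rangle+w(1-w)\Bigl[2\Re\Tr E^\dag(\xi^{-1}Z\xi-\xi Z\xi^{-1})+e^\epsilon\bigl(\|\xi^{-1}E\|_2^2+\|E\xi^{-1}\|_2^2\bigr)\Bigr].
\]
Work in an eigenbasis of $\xi$, with eigenvalues $\xi_a$, and minimize over each entry of $E$. The minimum of the bracket is
\[
-e^{-\epsilon}\sum_{a,b}|Z_{ab}|^2\frac{(\xi_a^2-\xi_b^2)^2}{\xi_a^2+\xi_b^2}
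\le-e^{-\epsilon}\sum_{a,b}|Z_{ab}|^2(\xi_a-\xi_b)^2=-e^{-\epsilon}\|[Z,\xi]\|_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
The stated values at $\vec\sigma^*$ follow from $\tilde\sigma_i^*=(I+\theta\Gamma_i)/d$, $\tau(\Gamma_i)=0$, and $\tau(\Gamma_i\Gamma_j)=-1/(n-1)$. In particular, for $i\ne j$,
\[
g(s):=1-\Tr(\tilde\sigma_i^*)^s(\tilde\sigma_j^*)^{1-s}
=\frac n{2(n-1)}\Bigl(1-\sqrt{1-\theta^2}\cosh\bigl((2s-1)\operatorname{artanh}\theta\bigr)\Bigr),
\]
which has its unique maximum at $s=1/2$.

Fix $i\ne j$ and $B'\in\{0,B_j\}$. Apply Lemma~\ref{gap} with $X=I+\theta B_i$ and $X'=I+\theta B'$, so that $\rho=\tilde\rho_i$ and $\sigma$ is $M$ or $\tilde\rho_j$. We can take
\[
Z=\theta\sum_{k\ge0}(-\theta)^k\bigl(w\mathsf L_{B_i}+(1-w)\mathsf R_{B'}\bigr)^k(B_i-B').
\]
The coefficient of $\theta^\ell$ is a real combination of words of length $\ell$, with absolute coefficient sum at most $2$. Therefore $\Omega=\theta^2(B_i-B')^2+\sum_{\ell\ge3}\theta^\ell\Omega_\ell$, where $\Omega_\ell$ is such a combination with sum at most $8\ell$. Assume $\epsilon\le1/(2C_1)$. Lemma~\ref{words} and the Leibniz rule give, respectively,
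\begin{align*}
\theta^{-2}\err(\Omega)&=\err\bigl((B_i-B')^2\bigr)+O(\epsilon\Delta_{ij}^+),\\
\theta^{-2}\|[Z,\xi]\|_2^2&=\|[B_i-B',\xi]\|_2^2+O(\epsilon\Delta_{ij}^+).
\end{align*}
Let $D_w^*$ be the divergence of the corresponding pair of states for $\vec\sigma^*$. Lemma~\ref{gap} is an equality for that pair. Subtracting, we obtain
\begin{equation}\label{compare}
\frac{D_{F_w}(\rho\|\sigma)-D_w^*}{\theta^2}\le\err\bigl((B_i-B')^2\bigr)-w(1-w)\|[B_i-B',\xi]\|_2^2+O(\epsilon\Delta_{ij}^+).
\end{equation}
For $\vec\sigma^*$, all $N_{ij}$ vanish by \eqref{Rij}. Expand $X_j^{-1}=\sum_k(-\nu B_j)^k$ in the second expression of \eqref{slack}, and use $\langle X_i\rangle=1$ and Lemma~\ref{words}. This gives
\begin{equation}\label{second}
\err\bigl((B_i-B_j)^2\bigr)=-\langle N_{ij}\rangle+O(\epsilon\Delta_{ij}^+).
\end{equation}
For $B'=B_j$, we conclude that
\begin{equation}\label{key}
D_{F_w}(\tilde\rho_i\|\tilde\rho_j)\le D_w^*-\theta^2\bigl(w(1-w)\Delta_{ij}-C_2\epsilon\Delta_{ij}^+\bigr).
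\end{equation}
For $B'=0$, note that $\frac1n\sum_iB_i^2=\frac1{2n^2}\sum_{i\ne j}(B_i-B_j)^2$. The same identity holds for the $\Gamma_i$ and for the squared commutator norms. By \eqref{second}, the mean over $i\ne j$ of the right-hand side of \eqref{compare} is then at most $-\frac12w(1-w)\Delta+O(\epsilon\Delta)$.

\textbf{Averaged utilities.}
Average over pairs and integrate against $m_F$. The linear term of \eqref{rep} contributes nothing. If $c_0$ is small and $\epsilon\le c_0\gamma_F$, then
\begin{equation}\label{stab1}
\Phi(\vec\rho)\le\Phi(\vec\sigma^*)-\tfrac18\gamma_FF''(1)\theta^2\Delta\qquad(\Phi=\Phi_F^\eta,\Psi_F^\eta).
\end{equation}
Since $A^\eta\le\Phi_L^\eta$ with equality at $\vec\sigma^*$, the bound for $F=L$ also holds for $A^\eta$.

\textbf{Symmetric exponent.}
If $\epsilon\le1/(60C_2)$, averaging shows that some pair $i\ne j$ satisfies $\Delta_{ij}/6-C_2\epsilon\Delta_{ij}^+\ge\Delta/12$. For this pair, integrate \eqref{key} against the measure of $F(t)=1-t^s$, which has mass $s(1-s)/2$ and $\gamma_F\ge1/6$. We get
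\begin{equation}\label{stab2}
1-e^{-S^\eta(\vec\rho)}\le\max_{s\in[0,1]}\Bigl(g(s)-\frac{s(1-s)}{24}\theta^2\Delta\Bigr).
\end{equation}
The right-hand side is at most $g(1/2)=1-e^{-S^\eta(\vec\sigma^*)}$, and is strictly smaller if $\Delta>0$.

\textbf{Maximizers.}
By \eqref{stab1} and \eqref{stab2}, a maximizer has $\Delta=0$. Then each $B_i$ commutes with $\xi$, and each $N_{ij}$ vanishes because $M>0$. Equations \eqref{Ri} and \eqref{Rij} now give \eqref{cliff}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dim}]
The mechanism $\vec\sigma^*$ has the stated dimension. Conversely, for an asymptotically optimal family, \eqref{stab1} or \eqref{stab2} forces $\Delta\to0$. In the latter case, use that $g(s)=\frac n{n-1}s(1-s)\theta^2+O(\theta^4)$ uniformly in $s$.

Pass to a sequence on which the support dimension is constant and $\xi$ and the $B_i$ converge. In the limit, $\|\xi\|_2=1$ and $[B_i,\xi]=0$. Moreover, $N_{ij}$ tends to $\frac{2n}{n-1}I-(B_i-B_j)^2$, which is positive semi-definite with zero expectation. On the nonzero invariant subspace $\ran\xi$, we thus have $(B_i-B_j)^2=\frac{2n}{n-1}I$ for $i\ne j$. There, every $a\in\mathbb R^n$ with $\sum_ia_i=0$ satisfies
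\[
\Bigl(\sum_ia_iB_i\Bigr)^2=-\frac12\sum_{i\ne j}a_ia_j(B_i-B_j)^2=\frac n{n-1}\Bigl(\sum_ia_i^2\Bigr)I .
\]
An orthonormal basis of this hyperplane yields, after scaling, $n-1$ anticommuting Hermitian unitaries. Any $2m$ of them generate the algebra of $2^m\times2^m$ matrices. Hence $d\ge2^{\lfloor(n-1)/2\rfloor}=2^{\lceil n/2\rceil-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rld}]
Put $\lambda=e^\epsilon$ and $a=1/(n-1)<1$. In $\mathbb C\oplus\mathbb C^{n-1}$, let $v_0$ be a unit vector in the first summand, let $\Pi$ project onto the second, and place the simplex $v_1,\dots,v_n$ there. The matrices
\[
X_i=I+b(v_0v_i^\dag+v_iv_0^\dag)+\beta(v_iv_i^\dag-a\Pi)
\]
have mean $I$ and are positive definite near $(b,\beta)=(\nu,0)$. For $i\ne j$, the vector $z=\lambda v_j-v_i$ has norm $(\lambda-1)/\nu$. So at $(\nu,0)$ the matrix $\lambda X_j-X_i$ is positive semi-definite, with kernel spanned by $v_0-z/\|z\|$. At this vector, its derivative in $\beta$ has quadratic form
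\[
\frac{\lambda(\lambda+a)^2-(\lambda a+1)^2}{\|z\|^2}-(\lambda-1)a
=\frac{(\lambda-1)(1-a)\bigl(\lambda^2+1+(1+3a)\lambda\bigr)}{\|z\|^2}>0 .
\]
Hence all $\lambda X_j-X_i$ are positive definite for some small $\beta>0$, and they remain so for some $b>\nu$. Take $M=(1-t)v_0v_0^\dag+ta\Pi$ and $\rho_i=M^{1/2}X_iM^{1/2}$. These matrices have unit trace and satisfy \eqref{qldp}. For small $t>0$,
\[
\Phi_F^1(\vec\rho)=\frac1n\sum_i\Tr M(X_i-I)^2\ge(1-t)b^2>\nu^2=\Phi_F^1(\vec\sigma^*).\qedhere
\]
\end{proof}

\section{Proofs of Lemma~\ref{shape} and Theorem~\ref{main2}}\label{appB}
Here $\epsilon>0$ is arbitrary, and nothing from Appendix~\ref{appA} is used.

\begin{proof}[Proof of Lemma~\ref{shape}]
Let $\psi(y)=2(\sinh y-y)/y$, so that $1-U=\frac\psi{(1+\psi)(1-e^{-y})}$. The power series of $\psi$ gives $\psi'/\psi\ge2/y$. Also $1+\psi<2(\sinh y)/y<2(e^y-1)/y$. Therefore
\[
\frac d{dy}\ln(1-U)=\frac{\psi'}{\psi(1+\psi)}-\frac1{e^y-1}>0 .
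\]
Since $\psi\sim y^2/3$ at $0$ and $\psi\sim e^y/y$ at $\infty$, we have $U(0+)=1$ and $U(y)\sim ye^{-y}$.

Now let $y=y(u)$ and $t=e^y-1$. Then $dt/du>0$ and $1-u=\kappa(1+t)/t^2$. In particular $\kappa/t=(1-u)(1-e^{-y})<1$. Substitution and differentiation give
\[
G=\ln\frac t{t-\kappa}-\frac{\kappa\ln(1+t)}{t(t-\kappa)},\qquad
\frac{dG}{dt}=\frac{\kappa y}{t^2(t-\kappa)}\Bigl(\frac\kappa{t-\kappa}-\psi(y)\Bigr).
\]
The last factor has the sign of $\kappa/t-\psi/(1+\psi)$, which is the sign of $U(y)-u$. This is the sign of $U^{-1}(u)-y(u)$, and hence of $\epsilon_n(u)-\epsilon$.
\end{proof}

For a positive random variable $z$ with finite support, put $\Ent(z)=\E L(z/\E z)$. For $u\in(0,1)$ and $y>0$, a \emph{$(u,y)$-variable with top $b$} equals $b$ with probability $u$ and $be^{-y}$ otherwise. Its $\Ent$ is $h(u,y)$. The next lemma is an instance of the classical extremal property of Radau and Gauss quadrature \cite{KS}.

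\begin{lemma}\label{quad}
Let $z$ be nonconstant with finite support in $(0,1]$.
\begin{enumerate}
\item If $\Pr(z=1)>0$, there is a $(u,y)$-variable with top $1$ and the same moments of orders $\pm1$ as $z$, such that $u\ge\Pr(z=1)$ and $\Ent(z)\le h(u,y)$. If $\Ent(z)=h(u,y)$, the two variables have the same law.
\item There is a $(u,y)$-variable with top at most $1$ and the same moments of orders $-1,1,2$ as $z$, such that $\Ent(z)\le h(u,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(t)=t^2\ln t$. Then $f'''>0$ and $f''''<0$.

(1) Put $\alpha=\E(z^{-1}-1)$ and $\beta=\E(1-z)$, so that $\alpha>\beta>0$. The choices $e^y=\alpha/\beta$ and $1-u=\alpha\beta/(\alpha-\beta)$ match the two moments. With $\pi=\Pr(z<1)$, the Cauchy--Schwarz inequality on $\{z<1\}$ gives $(\pi+\alpha)(\pi-\beta)\ge\pi^2$, that is, $1-u\le\pi$. Let $p$ be the quadratic interpolating $f$ doubly at $e^{-y}$ and simply at $1$. The interpolation remainder formula gives $f\le p$ on $(0,1]$, with equality only at the nodes. Hence $\E L(z)\le\E[p(z)/z]$. The right-hand side depends only on the matched moments, so it is the expectation of $L$ for the two-point variable. This proves the inequality and its equality case.

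(2) Apply two-point Gauss quadrature to the measure $t^{-1}\Pr(z\in dt)$. It has positive weights, its nodes lie in the convex hull of the support, and it is exact for cubics. Multiplying each weight by its node gives a probability law with the required moments. The cubic $p$ interpolating $f$ doubly at both nodes satisfies $f\le p$, and we conclude as before.
\end{proof}

\begin{lemma}\label{skew}
If a $(u,y)$-variable $z$ satisfies $u>1/2$ and $\E z^2\,\E z^{-1}\le(1+\kappa)\E z$, then $h(u,y)<G(1/2)$.
\end{lemma}
\begin{proof}
Scale $z$ to have mean one, and write its values as $1-\alpha$ and $1+\beta$. Since $u>1/2$, we have $0<\beta<\alpha<1$. Put $p=\alpha\beta$, $q=\alpha-\beta$, and $w_0=(1+\nu^2)/2$. The hypothesis reads
\[
\frac{(1+p)(1-q)}{1-q-p}\le\frac{1+\nu^2}{1-\nu^2},
\]
which is equivalent to $p\bigl(1-q(1-w_0)\bigr)\le\nu^2(1-q)$. As $1-q\le(1-qw_0)(1-q(1-w_0))$, we obtain $p\le\nu^2(1-qw_0)$.

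Taylor's formula gives $L(t)=t-1+\int_0^1(1-w)F_w(t)\,dw$, and direct calculation gives $\E F_w(z)=p/((1-\alpha w)(1+\beta w))$. The value $G(1/2)$ corresponds to $\alpha=\beta=\nu$. With $k(w)=\frac{1-w}{(1-\alpha w)(1+\beta w)}$, it follows that
\begin{align*}
h(u,y)-G(1/2)&=\int_0^1k(w)\frac{p-\nu^2(1-qw)}{1-\nu^2w^2}\,dw\\
&\le\nu^2q\int_0^1\frac{k(w)(w-w_0)}{1-\nu^2w^2}\,dw
\le\nu^2q\,k(w_0)\int_0^1\frac{w-w_0}{1-\nu^2w^2}\,dw .
\end{align*}
The last step holds because $k$ is decreasing. The final integral equals
\[
\sum_{m\ge1}\nu^{2m}\Bigl(\frac1{2m+2}-\frac1{4m+2}-\frac1{4m-2}\Bigr)<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
\textbf{Step 1: a matrix identity for maximizers.}
Fix $d$, and consider all nonzero tuples of positive semi-definite $d\times d$ matrices satisfying \eqref{qldp}, with no condition on their traces. The function $\hat\chi=\Tr[\frac1n\sum_iL(\rho_i)-L(M)]$ is continuous, is homogeneous of degree one, and equals $\chi$ on mechanisms. By compactness, $\hat\chi/\Tr M$ has a maximum $v$.

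Restrict a maximizer to its support. For Hermitian $T$, the tuple $(e^{tT}\rho_ie^{tT})_i$ also satisfies \eqref{qldp}, and
\[
\frac d{dt}\Big|_{t=0}\Tr L(e^{tT}\rho e^{tT})=2\Tr T\bigl(L(\rho)+\rho\bigr)\qquad(\rho>0).
\]
The derivative of $\hat\chi-v\Tr M$ vanishes for every $T$, so
\begin{equation}\label{stat}
\frac1n\sum_iL(\rho_i)-L(M)=vM .
\end{equation}
We shall prove the following claim: \emph{if positive definite matrices satisfy \eqref{qldp} and \eqref{stat} with $v\ge G(u_\star)$, then $v=G(u_\star)$ and they have the form \eqref{form}.} The claim implies the upper bound. It also implies the necessity of \eqref{form}, because a mechanism attaining the bound is then a maximizer.

\textbf{Step 2: reduction to a random variable.}
Scale the tuple so that $\max_i\|\rho_i\|=1$. This preserves \eqref{stat}. For a unit vector $f$, let $z_f\in(0,1]$ be the random variable determined by
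\[
\E\varphi(z_f)=\frac1n\sum_jf^\dag\varphi(\rho_j)f\qquad\text{for all functions }\varphi .
\]
Then $\E z_f=f^\dag Mf$ and $\E z_f^{-1}=f^\dag Hf$. Jensen's inequality gives $f^\dag L(M)f\ge L(\E z_f)$. So \eqref{stat} implies
\begin{equation}\label{jensen}
v\le\Ent(z_f),
\end{equation}
with equality only if $f$ is an eigenvector of $M$. Since $v>0$, no $z_f$ is constant.

Now let $f$ be any unit vector with $\rho_if=f$ for some $i$. Then $\Pr(z_f=1)\ge1/n$, and \eqref{avg} gives $\E(z_f+z_f^{-1})\le2+\kappa$. The pair $(u,y)$ of Lemma~\ref{quad}(1) therefore satisfies $u\ge1/n$ and
\begin{equation}\label{uy}
(1-u)(e^y-1)(1-e^{-y})\le\kappa .
\end{equation}
This says $y\le y(u)$. Thus
\begin{equation}\label{chain}
G(u_\star)\le v\le\Ent(z_f)\le h(u,y)\le G(u).
\end{equation}

\textbf{Step 3: proof that $u=u_\star$.}
If $\epsilon\ge\epsilon_n(1/2)$, then $u_\star$ is the only maximizer of $G$ on $[1/n,1)$ by Lemma~\ref{shape}, and we are done.

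Suppose $\epsilon<\epsilon_n(1/2)$. Then $u_\star=1/2$ and $G$ is strictly increasing on $(0,1/2]$, so it suffices to show $u\le1/2$. Put $y_*=y(1/2)$, so that $\kappa=\frac12(e^{y_*}-1)(1-e^{-y_*})$. Let $\mu$ be the least eigenvalue of $H$, with unit eigenvector $f'$. We first show
\begin{equation}\label{mu}
\mu\ge1+\tfrac12(e^{y_*}-1).
\end{equation}
Averaging \eqref{avg} over $i$ and using $H\ge\mu I$ gives $\frac\mu n\sum_i\rho_i^2\le(1+\kappa)M$. Hence $\E z_{f'}^2\,\E z_{f'}^{-1}\le(1+\kappa)\E z_{f'}$. The $(u',y')$-variable given by Lemma~\ref{quad}(2) satisfies the same inequality, and $h(u',y')\ge v\ge G(1/2)$ by \eqref{jensen}. Lemma~\ref{skew} forces $u'\le1/2$. As the top is at most $1$, we also have $\mu\ge1+(1-u')(e^{y'}-1)$.

If \eqref{mu} failed, then $(1-u')(e^{y'}-1)<\frac12(e^{y_*}-1)$, and so $y'<y_*$. Multiplying by $1-e^{-y'}<1-e^{-y_*}$ would give $y'<y(u')$. Then $h(u',y')<G(u')\le G(1/2)$, a contradiction.

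Return to $f$. By \eqref{mu}, $(1-u)(e^y-1)=f^\dag Hf-1\ge\frac12(e^{y_*}-1)$. Together with \eqref{uy}, this gives $y\le y_*$, and then $1-u\ge1/2$.

\textbf{Step 4: structure.}
Every inequality in \eqref{chain} is now an equality. So $v=G(u_\star)$, $y=y(u_\star)$, the variable $z_f$ takes only the values $1$ and $e^{-y}$, and $Mf=(u+(1-u)e^{-y})f$. Let $P_j$ project onto $\ker(\rho_j-I)$. Then
\[
\rho_jf=e^{-y}f+(1-e^{-y})P_jf\qquad(j\in[n]).
\]
Equality in \eqref{uy} forces equality in \eqref{pair} at the vector $f$ for every $j\ne i$. This reads $(1-\|P_jf\|^2)\sinh^2(y/2)=\sinh^2(\epsilon/2)$, that is, $\|P_jf\|^2=(nu-1)/(n-1)$.

These conclusions hold for every $i$ and every unit vector $f\in\ran P_i$. Therefore the nonzero subspace $\mathcal V=\sum_i\ran P_i$ is invariant under all $\rho_j$, the matrix $M$ is scalar on it, and \eqref{eitff} and \eqref{form} hold on it. If $\mathcal V^\perp\ne0$, the restrictions to $\mathcal V^\perp$ satisfy \eqref{qldp} and \eqref{stat} with the same $v$. Induction on the dimension proves the claim.

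Conversely, a mechanism of the form \eqref{form} has $\Tr MP_i=u_\star$, so its Holevo information is $G(u_\star)$. If $u_\star>1/n$, then \eqref{eitff} forces the $P_i$ to have equal ranks, and they form an EITFF. If $u_\star=1/n$, an EITFF always exists.
\end{proof}

\section{Proof of Theorem~\ref{main3}}\label{appC}

\begin{lemma}\label{rotate}
If $k$ is an integer with $2\le k\le n-2$, then $\chi_\Q(n,\epsilon)>h(k/n,\epsilon)$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
Index a basis of $\mathbb C^d$, $d=\binom nk$, by the $k$-subsets of $[n]$. Let $P_i$ project onto the subsets containing $i$, so that $\sum_iP_i=kI$. Let $\mathcal T$ be the linear space of tuples $(T_i)_i$ of real symmetric matrices such that $\sum_iT_i=0$, and $(T_i)_{ab}=0$ unless $i$ lies in the symmetric difference $a\triangle b$. For $i\ne j$, let $Q_{ij}$ be the square submatrix of $T_i+T_j$ whose rows contain $j$ but not $i$, and whose columns contain $i$ but not $j$.

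The polynomial $\det Q_{ij}$ does not vanish identically on $\mathcal T$. To see this, choose a fixed-point-free permutation $\pi$ of the $(k-1)$-subsets of $[n]\setminus\{i,j\}$, of which there are at least two. For each such subset $a$, choose $l\in a\triangle\pi(a)$. At the position $(\pi(a)\cup\{j\},a\cup\{i\})$ and its transpose, put $1$ in $T_i$ and $-1$ in $T_l$. Set all other entries to zero. This tuple lies in $\mathcal T$, and $Q_{ij}$ is a permutation matrix. A finite product of nonzero polynomials is nonzero, so we can fix a tuple for which all $Q_{ij}$ are invertible.

Put $J_i=[T_i,P_i]$ and $P_i(t)=e^{tJ_i}P_ie^{-tJ_i}$. Implied constants below may depend on everything except $t$. Since $T_i=T_iP_i+P_iT_i$, we have $P_i'(0)=T_i$, and thus $\sum_iP_i(t)=kI+O(t^2)$. Moreover,
\[
P_je^{-tJ_j}e^{tJ_i}P_i=P_jP_i+tP_j(T_i+T_j)P_i+O(t^2)
=\begin{pmatrix}I+O(t)&O(t)\\O(t)&tQ_{ij}+O(t^2)\end{pmatrix}
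\]
as a map from $\ran P_i$ to $\ran P_j$. The first block is indexed by the subsets containing both $i$ and $j$. Its Schur complement is $tQ_{ij}+O(t^2)$, so the map has an inverse of norm $O(1/t)$. Hence there is $\alpha>0$ with $P_i(t)P_j(t)P_i(t)\ge\alpha t^2P_i(t)$ for all $i\ne j$ and all small $t>0$.

Define $y>0$ by $(1-\alpha t^2)\sinh^2(y/2)=\sinh^2(\epsilon/2)$, and let $\rho_i$ be the state proportional to $I+(e^y-1)P_i(t)$. We check privacy by Jordan's lemma, following \cite[Appendix~A]{Y26}. For each pair $i\ne j$, the space splits into invariant lines on which $P_i(t)=P_j(t)$, and invariant planes on which both have rank one and $c:=\Tr P_i(t)P_j(t)\ge\alpha t^2$. On such a plane, $\rho_j^{-1}\rho_i$ has determinant $1$ and trace $2+4(1-c)\sinh^2(y/2)\le2\cosh\epsilon$. Its eigenvalues are therefore at most $e^\epsilon$, and $\vec\rho$ is $\epsilon$-QLDP.

Finally, $M=I/d+O(t^2)$, so
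\[
\chi(\vec\rho)=\frac1n\sum_iD(\rho_i\|I/d)-D(M\|I/d)=h(k/n,y)-O(t^4).
\]
Since $y=\epsilon+\alpha t^2\tanh(\epsilon/2)+O(t^4)$ and $\partial_yh>0$, this exceeds $h(k/n,\epsilon)$ for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
Let $\epsilon\le\epsilon_n(1/(n-1))$, and let $k$ attain \eqref{classical}. If $k\ge2$, then $k\le n/2\le n-2$, and Lemma~\ref{rotate} applies. If $k=1$, then Lemma~\ref{shape} and the simplex mechanism give
\[
\chi_\C(n,\epsilon)=G(1/n)<G(1/(n-1))\le\chi_\Q(n,\epsilon).
\]
The equality for $\epsilon\ge\epsilon_n(1/n)$ follows from Corollary~\ref{cases}(2). For the asymptotics, $U(y)\sim ye^{-y}$ gives $U^{-1}(1/n)=\ln n+\ln\ln n+o(1)$. By the definition of $\epsilon_n$, both thresholds differ from this by $o(1)$.
\end{proof}

\end{document}
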